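\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SE}{\mathrm{SE}(2)}
\newcommand{\e}{\varepsilon}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}

\title{A Short Error Analysis for Optimal Transport\\ on the Roto-translation Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport on the roto-translation group $\SE$ is computed by running the Sinkhorn algorithm with a closed-form substitute $\rho_b$ for the Riemannian distance $d$. Bon, Pai, Bellaard, Mula and Duits bounded the resulting error in the transport plan. We give a short, self-contained proof of their theorem, with explicit constants. The geometry reduces to one global inequality, $|d^{-2}-\rho_b^{-2}|\le(\zeta^2-1)/(4w_3^2)$, where $\zeta$ is the spatial anisotropy and $w_3$ the angular weight. The errors from changing the cost and from stopping the iteration then follow from a single entropy identity. Beyond calculus, we use only Pinsker's inequality and Banach's fixed-point theorem. We also correct the claimed dependence of the iteration error on the regularization parameter, and give an elementary proof of the same authors' theorem on the non-optimality of translations.
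\end{abstract}

\section{Introduction}

\subsection{Transport with an Approximate Distance}
Lifting an image to the group $\SE$ of positions and orientations separates crossing lines, and an anisotropic metric on this group makes it cheap to move mass along them. Bon et al.\ \cite{bon} built a framework for optimal transport on this observation. Since the distance $d$ is expensive to evaluate, their Sinkhorn scheme uses the half-angle approximation $\rho_b$ of \cite{bellaard}.

Their main error estimate compares the entropic optimal plan $\pi^*_{d,\e}$ for the cost $d^2$ with the plan $\pi^*_{\rho_b,\e,n}$ obtained after $n$ Sinkhorn steps for the cost $\rho_b^2$. For bounded, compactly supported marginals $\mu,\nu$, and in the notation of Section~\ref{sec:background}, \cite[Thm.~4.4]{bon} states that
\begin{equation}\label{eq:target}
W_1^{\tilde d}(\pi^*_{d,\e},\pi^*_{\rho_b,\e,n})
\le \frac{C_1}{\e\sqrt2}\,\sup_{g=(x,y,\theta)\in S}
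\Big(\frac{\zeta^2-1}{2w_3}\,\zeta^4\rho_b(g)^2+C_2|\theta|^3\Big)d(e,g)^2
+\frac{C_3}{\e}\,n^{-4}
\end{equation}
for some constants $C_1>0$ and $C_2,C_3\ge0$. This is the theorem that we reprove.

\subsection{Earlier Error Estimates}
The proof in \cite{bon} rests on three imported results. The first is a local comparison of $d$ and $\rho_b$ with a Taylor remainder \cite[Lem.~7]{bellaard}. The second is the stability of entropic plans with respect to the cost, due to Eckstein and Nutz \cite[Prop.~3.12]{EN}. The third is their convergence theorem \cite[Thm.~3.15]{EN}, which in turn uses shadow couplings, transport inequalities, stability with respect to the marginals, and a separate rate for the Sinkhorn marginals. We know of no other proof of \eqref{eq:target}. Recently, Duits et al.\ \cite[Thm.~2]{duits} found the exact leading error of the related logarithmic approximation on $\mathrm{SIM}(2)$. That expansion is again local, with an unspecified remainder.

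We invoke none of these results, but several of our ideas are borrowed. Comparing $d$ and $\rho_b$ with a flat metric, and bounding $\rho_b$ through its gradient, come from \cite{bellaard}. Symmetrizing the relative entropy is the idea behind \cite[Prop.~3.12]{EN}, and it is applied to Sinkhorn iterates in \cite{GN}. Linear convergence of the algorithm is classical \cite{FL}, and our Lemma~\ref{lem:contraction} is a version of the elementary argument in \cite{vialard} and \cite[Thm.~35]{MT}. The recursion that gives a rate uniform in $\e$ is that of Dvurechensky, Gasnikov and Kroshnin \cite[Sec.~2.1]{DGK}. Each of these steps takes a few lines in the form needed here, and is proved in full.

\subsection{Contributions}
\begin{enumerate}
\item \textbf{A global distance estimate.} We replace the local expansion by a two-sided inequality on all of $\SE$, read off from two exact sums of squares (Lemma~\ref{lem:geometry}). It removes the factor $\zeta^4$ and the term $C_2|\theta|^3$ from \eqref{eq:target}.
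\item \textbf{One identity for both errors.} The cost error and the iteration error are two applications of \eqref{eq:J} below. No stability theory for varying marginals is needed. We obtain \eqref{eq:target} for all compactly supported marginals and every $\e>0$, with geometric decay in $n$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:target}).
\item \textbf{The dependence on $\e$.} The proof in \cite{bon} asserts in addition that the iteration error is at most $C_3n^{-4}/\e$ with $C_3$ independent of $\e$. This assertion is false (Appendix~\ref{app}). The result cited for it gives at best $n^{-1/4}$. We prove it with $n^{-1/2}$.
\item \textbf{Translations.} We prove the non-optimality theorem \cite[Thm.~3.3]{bon} without using the structure of compact Lie groups.
\end{enumerate}

\subsection{Structure of the Article}
Section~\ref{sec:background} fixes the notation. Section~\ref{sec:translations} treats translations and is independent of the rest. Section~\ref{sec:main} contains the whole proof of the error bound, and Appendix~\ref{app} contains the counterexample.

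\section{Background: Roto-translations and Entropic Transport}\label{sec:background}

\subsection{The Group and its Metric}
We write elements of $\SE=\R^2\rtimes \mathrm{SO}(2)$ as $g=(x,y,\theta)$ with $\theta\in[-\pi,\pi)$, and $e=(0,0,0)$. The left-invariant frame is
\[
\cA_1=\cos\theta\,\partial_x+\sin\theta\,\partial_y,\qquad
\cA_2=-\sin\theta\,\partial_x+\cos\theta\,\partial_y,\qquad
\cA_3=\partial_\theta .
\]
Given $w_1,w_2,w_3>0$, let $\cG$ be the metric for which the fields $\cA_i/w_i$ are orthonormal, and let $d$ be its distance. The \emph{spatial anisotropy} is $\zeta=\max(w_1/w_2,\,w_2/w_1)$. The \emph{half-angle approximation} of $d(e,g)$ is
\begin{equation}\label{eq:rho}
\rho_b(g)=\sqrt{(w_1b^1)^2+(w_2b^2)^2+(w_3\theta)^2},\qquad
\begin{aligned}
b^1&=x\cos\tfrac\theta2+y\sin\tfrac\theta2,\\
b^2&=-x\sin\tfrac\theta2+y\cos\tfrac\theta2 .
\end{aligned}
\end{equation}
The formula takes the same value at $\theta=\pi$ and at $\theta=-\pi$, so $\rho_b$ is continuous on $\SE$.

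\subsection{Regularized Transport}
Let $\mu,\nu$ be probability measures on $\SE$ with compact supports $X,Y$, and put
\[
S=\{h^{-1}k: h\in X,\ k\in Y\},\qquad D=\diam X+\diam Y .
\]
We denote by $W_1^{\tilde d}$ the $1$-Wasserstein distance for the metric $\tilde d((h,k),(h',k'))=d(h,h')+d(k,k')$, in which $X\times Y$ has diameter $D$.

For a continuous cost $c\ge0$ and $\e>0$, the regularized problem is to minimize
\begin{equation}\label{eq:EOT}
\int c\,\rd\pi+\e\KL(\pi\,\|\,\mu\otimes\nu)
\end{equation}
over all couplings $\pi$ of $\mu$ and $\nu$. Here $\KL(P\|Q)=\int\log\frac{\rd P}{\rd Q}\,\rd P$ if $P\ll Q$, and $+\infty$ otherwise. The minimizers for
\[
c_d(h,k)=d(h,k)^2=d(e,h^{-1}k)^2\qquad\text{and}\qquad c_\rho(h,k)=\rho_b(h^{-1}k)^2
\]
are denoted by $\pi^*_{d,\e}$ and $\pi^*_{\rho_b,\e}$. In \cite{bon} the reference measure is $\cH\otimes\cH$, with $\cH$ the Haar measure. For marginals with bounded densities this adds the finite constant $\e\KL(\mu\|\cH)+\e\KL(\nu\|\cH)$ to \eqref{eq:EOT}, so the minimizers are the same. The form \eqref{eq:EOT} also covers discrete marginals.

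For probability measures $P,Q$ on $X\times Y$, let $\|P-Q\|$ be the total mass of $|P-Q|$. For a bounded function $f$, let $\osc f=\sup f-\inf f$. Then
\begin{equation}\label{eq:TV}
\int f\,\rd(P-Q)\le\frac{\osc f}{2}\,\|P-Q\|,\qquad
W_1^{\tilde d}(P,Q)\le\frac D2\,\|P-Q\| .
\end{equation}
For the first bound, subtract from $f$ the midpoint of its range. For the second, leave the common mass in place and move the rest arbitrarily. Finally, Pinsker's inequality states that $\|P-Q\|^2\le2\KL(P\|Q)$. If $\log\frac{\rd P}{\rd Q}$ is bounded, applying it in both orders gives
\begin{equation}\label{eq:J}
\|P-Q\|^2\le \KL(P\|Q)+\KL(Q\|P)=\int\log\frac{\rd P}{\rd Q}\;\rd(P-Q).
\end{equation}

\section{Non-optimality of Translations}\label{sec:translations}
In this section $G$ is any Lie group with a continuous left-invariant distance $d$, and $L_gh=gh$, $R_gh=hg$. The next theorem is proved in \cite{bon} by finding a circle inside a compact subgroup and building an example on that circle. The authors also note that an invariant measure on the circle would serve. The familiar book-shifting example of optimal transport gives a direct proof, which covers finite subgroups as well.

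\begin{theorem}[{\cite[Thm.~3.3]{bon}}]\label{thm:translations}
Let $g\ne e$ belong to a compact subgroup of $G$, and let $p\ge1$. There is a probability measure $\mu$ such that neither $R_g$ nor $L_g$ transports $\mu$ optimally to its image for the cost $d^p$.
\end{theorem}

\begin{proof}
By compactness, $B=\sup_m d(e,g^m)$ is finite. Let $\mu=\frac1m\sum_{j=0}^{m-1}\delta_{g^j}$. Both translations send $g^j$ to $g^{j+1}$, so both have cost $d(e,g)^p>0$ and image $\mu+\frac1m(\delta_{g^m}-\delta_e)$. The same image is reached by moving mass $1/m$ from $e$ to $g^m$ and nothing else. This costs at most $B^p/m$, which is smaller for large $m$.
\end{proof}

\section{Entropic Regularization with an Approximate Distance}\label{sec:main}
We need one lemma on the algorithm and one on the geometry.

\subsection{The Sinkhorn Iteration}
Fix $c$ and $\e$. For $\varphi\in C(X)$ and $\psi\in C(Y)$ define
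\[
(T\varphi)(k)=-\log\int_X \mathrm e^{\varphi(h)-c(h,k)/\e}\,\rd\mu(h),\qquad
(T'\psi)(h)=-\log\int_Y \mathrm e^{\psi(k)-c(h,k)/\e}\,\rd\nu(k).
\]
By these definitions, the measure
\begin{equation}\label{eq:marginals}
\Gamma(\varphi,\psi)=\mathrm e^{\varphi(h)+\psi(k)-c(h,k)/\e}\,\mu\otimes\nu
\quad\text{has marginals}\quad
\mathrm e^{\varphi-T'\psi}\mu\ \text{ and }\ \mathrm e^{\psi-T\varphi}\nu .
\end{equation}
Starting from $\varphi_1\in C(X)$, the Sinkhorn algorithm sets
\[
\psi_n=T\varphi_n,\qquad \varphi_{n+1}=T'\psi_n,\qquad \pi_n=\Gamma(\varphi_n,\psi_n)\qquad(n\ge1).
\]
Thus $\pi_n$ is a probability measure with marginals $\mu_n=\mathrm e^{\varphi_n-\varphi_{n+1}}\mu$ and $\nu$. For $c=c_\rho$ it is the plan $\pi^*_{\rho_b,\e,n}$.

The scalings of \cite{bon} are $a^{(n)}=\mathrm e^{\varphi_n}\frac{\rd\mu}{\rd\cH}$ and $b^{(n)}=\mathrm e^{\psi_n}\frac{\rd\nu}{\rd\cH}$. An initial scaling $b^{(0)}$ corresponds to $\varphi_1=-\log\int \mathrm e^{-c(\cdot,k)/\e}\,b^{(0)}(k)\,\rd\cH(k)$. For the \emph{standard initialization} $b^{(0)}=1$, the function $\varphi_1$ is constant by left-invariance.

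\begin{lemma}\label{lem:contraction}
Suppose that $0\le c\le M$ on $X\times Y$, and let $\lambda=1-\mathrm e^{-M/\e}$. Then
\[
\osc T\varphi\le M/\e,\qquad \osc(T\varphi-T\tilde\varphi)\le\lambda\osc(\varphi-\tilde\varphi),
\]
and likewise for $T'$. Moreover, there are continuous $\varphi^*,\psi^*$ with $\psi^*=T\varphi^*$ and $\varphi^*=T'\psi^*$, and $\Gamma(\varphi^*,\psi^*)$ is the unique minimizer of \eqref{eq:EOT}.
\end{lemma}

\begin{proof}
The kernel $\mathrm e^{-c/\e}$ takes values in $[1-\lambda,1]$, which gives the first bound. For the second, put $f=\varphi-\tilde\varphi$. Let $Q_t$ and $P_{t,k}$ be the probability measures proportional to $\mathrm e^{\tilde\varphi+tf}\mu$ and to $\mathrm e^{-c(\cdot,k)/\e}Q_t$. Then $N_{t,k}=P_{t,k}-(1-\lambda)Q_t$ is a nonnegative measure of mass $\lambda$, and
\[
-\partial_t\,T(\tilde\varphi+tf)(k)=\int f\,\rd P_{t,k}=(1-\lambda)\int f\,\rd Q_t+\int f\,\rd N_{t,k}.
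\]
The first term on the right does not depend on $k$, and the second lies in $[\lambda\min f,\lambda\max f]$. Integrating over $t\in[0,1]$ proves the bound.

Hence $T'T$ is a contraction of the Banach space $(C(X)/\R,\osc)$, and $\varphi^*-T'T\varphi^*$ is constant for some $\varphi^*$. Put $\psi^*=T\varphi^*$. The two marginals in \eqref{eq:marginals} have equal mass, so this constant is zero and $\Gamma(\varphi^*,\psi^*)$ couples $\mu$ and $\nu$. For any coupling $\pi$, the objective \eqref{eq:EOT} equals
\[
\e\KL\big(\pi\,\|\,\Gamma(\varphi^*,\psi^*)\big)+\e\int\varphi^*\,\rd\mu+\e\int\psi^*\,\rd\nu,
\]
which is minimal exactly at $\pi=\Gamma(\varphi^*,\psi^*)$.
\end{proof}

\subsection{The Half-angle Approximation on $\SE$}
We bound the distance from above using a straight segment, and from below using the gradient of $\rho_b$.

\begin{lemma}\label{lem:geometry}
For every $g\in\SE$,
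\[
\big|d(e,g)^2-\rho_b(g)^2\big|\le\eta\,\rho_b(g)^2\,d(e,g)^2,
\qquad\text{where }\ \eta=\frac{\zeta^2-1}{4w_3^2}.
\]
\end{lemma}

\begin{proof}
Write $d=d(e,g)$, $(u_1,u_2,u_3)=(w_1b^1,w_2b^2,w_3\theta)$ and $r^2=u_1^2+u_2^2$, so that $\rho_b^2=r^2+u_3^2$. Put $z=w_2/w_1$, $\kappa=z-z^{-1}$ and $A=\zeta^2-1$. Since $|\kappa|=A/\zeta$, each of the numbers
\[
z^2-1,\qquad z^{-2}-1,\qquad |\kappa|,\qquad \kappa^2
\]
is at most $A$. Vectors are written in the orthonormal frame $(\cA_i/w_i)$.

\emph{Upper bound on $d$.} With $\tau=(t-\frac12)\theta$, the segment $t\mapsto(tx,ty,t\theta)$, $0\le t\le1$, has velocity
\[
\big(u_1\cos\tau+z^{-1}u_2\sin\tau,\ \ u_2\cos\tau-zu_1\sin\tau,\ \ u_3\big).
\]
Its squared speed is therefore
\[
\rho_b(g)^2+\big((z^2-1)u_1^2+(z^{-2}-1)u_2^2\big)\sin^2\tau-\kappa u_1u_2\sin2\tau .
\]
The integral of this over $[0,1]$ is at least $d^2$. The last term integrates to zero, and $\int_0^1\tau^2\,\rd t=\theta^2/12$. Also $w_3|\theta|\le d$, since every curve from $e$ to $g$ turns through at least $|\theta|$. Hence
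\[
d^2-\rho_b(g)^2\le \frac{Ar^2\theta^2}{12}\le\eta\,\rho_b(g)^2d^2 .
\]

\emph{Lower bound on $d$.} On the closed slab $|\theta|\le\pi$, the derivatives of $(b^1,b^2)$ along $\cA_1$, $\cA_2$, $\cA_3$ are $(\cos\frac\theta2,\sin\frac\theta2)$, $(-\sin\frac\theta2,\cos\frac\theta2)$ and $\frac12(b^2,-b^1)$. So, away from $e$,
\[
\rho_b\nabla\rho_b=\Big(u_1\cos\tfrac\theta2+zu_2\sin\tfrac\theta2,\ \
u_2\cos\tfrac\theta2-z^{-1}u_1\sin\tfrac\theta2,\ \
u_3-\frac{\kappa u_1u_2}{2w_3}\Big).
\]
We sum the squares, and use $|u_1u_2|\le r^2/2$ and $|\sin\theta-\theta|\le\theta^2/2$:
\begin{align*}
\rho_b^2\big(|\nabla\rho_b|^2-1\big)
&=\big((z^{-2}-1)u_1^2+(z^2-1)u_2^2\big)\sin^2\tfrac\theta2
+\kappa u_1u_2(\sin\theta-\theta)+\frac{\kappa^2u_1^2u_2^2}{4w_3^2}\\
&\le A\Big(\frac{r^2\theta^2}{4}+\frac{r^2\theta^2}{4}+\frac{r^4}{16w_3^2}\Big)
=\eta\Big(2r^2u_3^2+\frac{r^4}{4}\Big)\le\eta\,\rho_b^4 .
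\end{align*}
Thus $|\nabla\rho_b|^2\le1+\eta\rho_b^2$.

The distance $d$ is the infimum of the lengths $L$ of the curves from $e$ to $g$ that are polygonal in $(x,y,\theta)$. Such a curve splits into finitely many segments in the closed slab, and $\rho_b$ is continuous along it. Until $\rho_b$ first reaches the value $\rho_b(g)$, it grows at rate at most $(1+\eta\rho_b(g)^2)^{1/2}$ per unit length. Hence $\rho_b(g)^2\le(1+\eta\rho_b(g)^2)L^2$. Taking the infimum gives $\rho_b(g)^2-d^2\le\eta\,\rho_b(g)^2d^2$.
\end{proof}

\begin{remark}
Both halves of the proof are needed, because the inequality $d(e,g)\le\rho_b(g)$ in \cite[Lem.~4.2]{bon} can fail. Let $w_1<w_2$, and take $g$ with $b^2=0\neq b^1$ and $0<\theta<\pi$. Then $\rho_b(g)$ is the distance from $e$ to $g$ in the flat metric $w_1^2(\rd x^2+\rd y^2)+w_3^2\rd\theta^2\le\cG$. The only flat minimizer is the straight segment, and it is strictly longer for $\cG$ because it moves sideways. So $d(e,g)>\rho_b(g)$.
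\end{remark}

\subsection{Error Analysis}
We now apply \eqref{eq:J} twice. The point is that a function of one variable integrates to zero against $P-Q$ whenever $P$ and $Q$ share the corresponding marginal.

\begin{theorem}\label{thm:main}
Let $\mu,\nu$ be compactly supported probability measures on $\SE$, let $\e>0$, and start the Sinkhorn algorithm from any $\varphi_1\in C(X)$. Put
\[
M=\max\Big\{\sup_S\rho_b^2,\ \e\osc\varphi_1\Big\},\qquad \lambda=1-\mathrm e^{-M/\e}<1 .
\]
Then for all $n\ge1$,
\[
W_1^{\tilde d}(\pi^*_{d,\e},\pi^*_{\rho_b,\e,n})\le
\frac{D}{2\e}\left(\frac{\zeta^2-1}{4w_3^2}\,\sup_{g\in S}\rho_b(g)^2d(e,g)^2
+M\min\Big\{\lambda^{2n-2},\frac{2}{\sqrt n}\Big\}\right).
\]
For the standard initialization, $M=\sup_S\rho_b^2$ does not depend on $\e$.
\end{theorem}

\begin{proof}
Write $\pi^*=\pi^*_{\rho_b,\e}=\Gamma(\varphi^*,\psi^*)$, $\pi_n=\pi^*_{\rho_b,\e,n}$ and $\Lambda=M/\e$.

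\emph{Changing the cost.} By Lemma~\ref{lem:contraction}, applied to each cost, $\log(\rd\pi^*_{d,\e}/\rd\pi^*)$ equals $(c_\rho-c_d)/\e$ plus a function of $h$ plus a function of $k$. The two plans share both marginals, so \eqref{eq:J} gives
\[
\|\pi^*_{d,\e}-\pi^*\|^2\le\frac1\e\int(c_\rho-c_d)\,\rd(\pi^*_{d,\e}-\pi^*)
\le\frac1\e\,\sup_{X\times Y}|c_\rho-c_d|\;\|\pi^*_{d,\e}-\pi^*\| .
\]
By Lemma~\ref{lem:geometry},
\begin{equation}\label{eq:cost}
\|\pi^*_{d,\e}-\pi^*\|\le\frac\eta\e\,\sup_{g\in S}\rho_b(g)^2d(e,g)^2 .
\end{equation}

\emph{Stopping the iteration.} Lemma~\ref{lem:contraction} gives $\osc(\varphi^*-\varphi_1)\le2\Lambda$, and then $\osc(\varphi^*-\varphi_n)\le2\Lambda\lambda^{2n-2}$. The plans $\pi^*$ and $\pi_n$ share the cost and the second marginal, so \eqref{eq:J} and \eqref{eq:TV} give
\begin{equation}\label{eq:stop}
\|\pi^*-\pi_n\|^2\le\KL(\pi^*\|\pi_n)+\KL(\pi_n\|\pi^*)
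=\int(\varphi^*-\varphi_n)\,\rd(\mu-\mu_n)\le\Lambda\lambda^{2n-2}\|\mu-\mu_n\| .
\end{equation}
Since $\|\mu-\mu_n\|\le\|\pi^*-\pi_n\|$, we obtain
\begin{equation}\label{eq:geometric}
\|\pi^*-\pi_n\|\le\Lambda\lambda^{2n-2}.
\end{equation}

\emph{A rate uniform in $\e$.} This step is needed only for the term $2/\sqrt n$. Let $\Delta_n=\KL(\pi^*\|\pi_n)$, and let $\nu_n=\mathrm e^{\psi_n-\psi_{n+1}}\nu$ be the second marginal of the probability measure $\Gamma(\varphi_{n+1},\psi_n)$. Then
\begin{align*}
\Delta_n-\Delta_{n+1}&=\int(\varphi_{n+1}-\varphi_n)\,\rd\mu+\int(\psi_{n+1}-\psi_n)\,\rd\nu\\
&=\KL(\mu\|\mu_n)+\KL(\nu\|\nu_n)\ \ge\ \tfrac12\|\mu-\mu_n\|^2 .
\end{align*}
By \eqref{eq:stop} we have $\Delta_n\le\Lambda\|\mu-\mu_n\|$, so $\Delta_n^2\le2\Lambda^2(\Delta_n-\Delta_{n+1})$. This implies $\Delta_1\le2\Lambda^2$ and, as long as $\Delta_{n+1}>0$,
\[
\frac1{\Delta_{n+1}}-\frac1{\Delta_n}\ge\frac{\Delta_n-\Delta_{n+1}}{\Delta_n^2}\ge\frac1{2\Lambda^2}.
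\]
Hence $\Delta_n\le2\Lambda^2/n$, and Pinsker's inequality gives
\begin{equation}\label{eq:uniform}
\|\pi^*-\pi_n\|\le2\Lambda/\sqrt n .
\end{equation}

To finish, add \eqref{eq:cost} to the smaller of \eqref{eq:geometric} and \eqref{eq:uniform}, and apply the second bound in \eqref{eq:TV}.
\end{proof}

It remains to read off the constants in \eqref{eq:target}. The statement in \cite{bon} does not say what $C_2$ and $C_3$ may depend on, so we record each natural reading.

\begin{corollary}[{\cite[Thm.~4.4]{bon}}]\label{cor:target}
In the setting of Theorem~\ref{thm:main}, let $C_1=(1+D)/w_3$.
\begin{enumerate}
\item[(a)] For every $\e>0$ and every initialization, \eqref{eq:target} holds for all $n\ge1$ with $C_2=0$ and $C_3=\frac12DM\sup_{m\ge1}m^4\lambda^{2m-2}<\infty$.
\item[(b)] For the standard initialization, \eqref{eq:target} holds with $n^{-1/2}$ in place of $n^{-4}$, with $C_2=0$ and $C_3=DM$. These constants do not depend on $\e$ or $n$.
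\item[(c)] For the standard initialization, suppose that $S$ contains a point with $\theta\ne0$, as it does whenever $\mu$ or $\nu$ has a density. Then \eqref{eq:target} holds as printed, with constants that do not depend on $\e$ or $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
With this $C_1$ and with $C_2=0$, the first term of \eqref{eq:target} is at least twice the first term in Theorem~\ref{thm:main}. This gives (a) and (b). In (c), the number $s=\sup_{g\in S}|\theta|^3d(e,g)^2$ is positive. Take $C_2=2\sqrt2\,DM/(C_1s)$ and $C_3=0$, and use $\sup(f_1+f_2)\ge\frac12(\sup f_1+\sup f_2)$ for $f_1,f_2\ge0$.
\end{proof}

Part (c) holds only because $C_2$ absorbs the iteration error, so (a) and (b) are the informative statements. Appendix~\ref{app} shows that the hypothesis on $S$ in (c) cannot be dropped. If the denominator $2w_3$ in \eqref{eq:target} is read as $2w_3^2$, as in \cite[Lem.~4.2]{bon}, the corollary holds with $C_1=1+D$.

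\section{Conclusion}
The error bound for Sinkhorn transport on $\SE$ follows from three elementary facts:
\begin{enumerate}
\item Each Sinkhorn step contracts oscillations (Lemma~\ref{lem:contraction}).
\item The inverse squares of $d$ and $\rho_b$ differ by at most a constant (Lemma~\ref{lem:geometry}).
\item In the symmetrized entropy \eqref{eq:J} of two plans, the potential attached to a shared marginal cancels.
\end{enumerate}
Only the second fact involves the group. An analogue of Lemma~\ref{lem:geometry} on $\mathrm{SO}(3)$ or $\mathrm{SE}(3)$ would therefore give the corresponding error bound there.

\appendix
\section{The Rate $n^{-4}$ is Not Uniform in $\e$}\label{app}
This appendix is not used in the proofs above. Take $w_1=w_2=w_3=1$, so that $\rho_b=d(e,\cdot)$ by Lemma~\ref{lem:geometry}. Let $X=Y$ be either $\{(0,0,0),(1,0,0)\}$ with counting measure $m$, or $[0,1]^3$ with Lebesgue measure $m$. In both cases $d$ is the Euclidean distance on $X$.

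\begin{proposition}
Let $\mu\ne\nu$ be probability measures on $X$ whose densities with respect to $m$ lie between two positive constants. If $n\e_n\to0$, then for the standard initialization
\[
\liminf_{n\to\infty}W_1^{\tilde d}(\pi^*_{\rho_b,\e_n},\pi^*_{\rho_b,\e_n,n})\ge W_1(\mu,\nu)>0 .
\]
\end{proposition}

\begin{proof}
For every $\e$, the function $Z(k)=\int_X\mathrm e^{-|h-k|^2/\e}\,\rd m(h)$ varies over $X$ by a factor of at most $8$. Indeed, on the two-point set it is constant. On the cube it is a product of three factors $I(t)+I(1-t)\in[I(1),2I(1)]$, where $I(t)=\int_0^t\mathrm e^{-s^2/\e}\,\rd s$.

We may take $\varphi_1=0$. Then $\mathrm e^{-\psi_1}$ is comparable to $Z(e)$, and so $\mathrm e^{-\varphi_2}$ is comparable to $1$, uniformly in $\e$. Thus $\osc(\varphi_2-\varphi_1)\le C$ with $C$ independent of $\e$. Lemma~\ref{lem:contraction} gives $\osc(\varphi_{j+1}-\varphi_j)\le C$ for all $j$, and hence $\osc\varphi_n\le Cn$.

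Under $\pi_n$, the law of $h$ given $k$ is proportional to $\mathrm e^{\varphi_n(h)-|h-k|^2/\e}\mu$. So for each $\delta>0$, with $\e=\e_n$,
\[
\pi_n\{|h-k|>2\delta\}\le\frac{\exp(Cn-3\delta^2/\e_n)}{\inf_{k\in X}\mu\{h:|h-k|\le\delta\}}\longrightarrow0 .
\]
Since $\pi_n$ couples $\mu_n$ and $\nu$, it follows that $W_1(\mu_n,\nu)\to0$. The distance between two plans is at least the distance between their first marginals, which here is $W_1(\mu,\mu_n)\to W_1(\mu,\nu)$.
\end{proof}

For $\e_n=n^{-2}$ we have $C_3n^{-4}/\e_n\to0$. Therefore the iteration error admits no bound $C_3n^{-4}/\e$ with $C_3$ independent of $\e$, even for marginals with bounded densities. On the two-point set the first term of \eqref{eq:target} vanishes for all $C_1,C_2$, so there \eqref{eq:target} itself forces $C_3$ to depend on $\e$.

\end{document}
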